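# Nearly Sharp Margin-Based Transfer Bounds for Meta Learning with Deep Feature Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner selects a feature embedding from $n$ tasks, each with $k$ classes and $m$ examples. Guan, Lu, Xiang and Hospedales (2020) state a transfer bound of order $\kappa k\sqrt v\,(m^{-1/2}+n^{-1/2})$, where $v$ is the VC-dimension of the scalar scores and $\kappa$ is the ratio of the score bound to the margin. For Euclidean linear heads trained by empirical risk minimization, by class prototypes, or by any rule satisfying a Lipschitz condition, we prove a bound of order
$$\sqrt{\min\{\kappa^2,p\}}\,\Big(\sqrt{k/m}+\sqrt{v/n}\Big)$$
up to logarithms, where $p\le v$ is the feature dimension. A lower bound matches it in all six parameters, up to logarithms. We also show that restrictions on both the heads and the training rule are needed: in its full generality, the earlier statement is false.

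## 1 Introduction

In meta-learning based multiclass classification (MLMC), a feature extractor is trained on many small tasks and then frozen. On a new task, a base-learner fits only the last linear layer. A transfer bound compares the expected loss on the new task with the average training loss on the observed tasks, uniformly over feature extractors.

The main theorem of Guan et al. (2020) asserts such a bound for every base-learner. Suppose the scalar scores are bounded by $b$ and have VC-dimension $v$. For a margin $\rho$ and $\kappa=b/\rho$, its complexity term has order
$$\kappa k\sqrt{v/m}+\kappa k\sqrt{v/n}.\tag{1}$$
The first term charges each task for the whole network, so it shows no benefit from meta learning. The second is attractive, because it measures a vector-valued embedding by the dimension of a *single scalar output*. Its proof has a gap, however, and the valid bounds known to us can be larger by a factor of order $\sqrt p$ for $p$-dimensional features.

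This paper makes three contributions.

**(1)** For *regular* base-learners, a class defined below, we replace (1) by $\kappa(\sqrt{k/m}+\sqrt{v/n})$ times logarithmic factors (Theorem 1). Up to these factors, $v$ leaves the first term, $k$ leaves the second, and no power of $p$ appears. For small margins, $\kappa$ improves to $\sqrt p$. The key step is a covering bound for embeddings in terms of their scalar outputs (Theorem 3).

**(2)** We prove matching lower bounds and show that some logarithmic factor is unavoidable (Theorem 4). Two counterexamples show that (1) fails if either the heads or the base-learner are unrestricted (Proposition 5).

**(3)** For the prototype rule, we improve both terms of (1) with no logarithmic loss (Theorem 2). We also treat the cross-entropy loss, which Guan et al. left open, and obtain fast rates in both $m$ and $n$ (Theorem 6).

Section 2 fixes the setting and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 lists open questions. Proofs are in the supplementary material.

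## 2 Preliminary

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. We assume the usual measurability of suprema.

### 2.1 Learning Setup

**Tasks and Environments.** A task is a distribution $\mu$ on $\mathcal X\times[k]$, with $k\ge2$. An environment $\mathcal E$ is a distribution on tasks (Baxter 2000). The training data are $n$ independent samples $S^l=(\mathbf x^l,\mathbf y^l)$, each obtained by drawing $\mu\sim\mathcal E$ and then $S^l\sim\mu^m$. Write $\mathbf X=(\mathbf x^1,\dots,\mathbf x^n)$.

**Embeddings and Heads.** Let $\mathcal D$ be any family of maps from $\mathcal X$ into the unit ball of a Euclidean space. A head is a tuple $W=(w_1,\dots,w_k)$ with $\|w_y\|\le b$. The scoring class $\mathcal F$ consists of the functions $(x,y)\mapsto\langle w_y,\varphi(x)\rangle$. Its scalar scores form the class
$$\Pi_1\mathcal F=\{x\mapsto\langle w,\varphi(x)\rangle:\ \|w\|\le b,\ \varphi\in\mathcal D\},$$
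which is bounded by $b$.

**Algorithms.** A base-learner $f$ assigns a head $f_\varphi(S)$ to each embedding and sample. We use two main examples.

- *Empirical risk minimization* (ERM) returns a head of least empirical margin loss, with ties broken arbitrarily.
- The *prototype rule* sets $w_y$ to $b$ times the mean feature vector of class $y$, or to $0$ if that class is absent. It is the inner-product form of the rule of Snell et al. (2017).

### 2.2 Margin Loss and Transfer Risk

Fix $\rho>0$. Put $\kappa=b/\rho$ and $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. The margin loss
$$\ell(W,\varphi;x,y)=\Phi_\rho\Big(\langle w_y,\varphi(x)\rangle-\max_{y'\ne y}\langle w_{y'},\varphi(x)\rangle\Big)$$
lies in $[0,1]$ and is $2/\rho$-Lipschitz in the maximum norm of the score vector. Let $\hat\ell_{f_\varphi}(S)$ be the average loss of $f_\varphi(S)$ on $S$. The transfer risk and the training loss are
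$$R(f_\varphi)=\mathbb E_{\mu\sim\mathcal E}\mathbb E_{S\sim\mu^m}\mathbb E_{(x,y)\sim\mu}\,\ell(f_\varphi(S),\varphi;x,y),\qquad \hat R(f_\varphi)=\frac1n\sum_{l=1}^n\hat\ell_{f_\varphi}(S^l).$$

For $\tau\ge1$, let $A_\tau=\{a\in\mathbb R^m:\|a\|_1\le1,\ \|a\|_\infty\le\tau/m\}$. For maps $\varphi,\psi$ into Euclidean spaces, possibly of different dimensions, define the pseudometrics
$$d_{\mathbf x}(\varphi,\psi)=\sup_{a\in A_\tau}\bigg|\Big\|\sum_ia_i\varphi(x_i)\Big\|-\Big\|\sum_ia_i\psi(x_i)\Big\|\bigg|,\qquad d_{\mathbf X}=\Big(\frac1n\sum_ld_{\mathbf x^l}^2\Big)^{1/2}.$$

**Definition 1 (Regular Base-Learner).** A base-learner $f$ is $(L,\tau)$-*regular* if, for all $S=(\mathbf x,\mathbf y)$ and $\varphi,\psi\in\mathcal D$,
$$|\hat\ell_{f_\varphi}(S)-\hat\ell_{f_\psi}(S)|\le L\,d_{\mathbf x}(\varphi,\psi).$$

Regularity persists when $L$ or $\tau$ increases. It concerns only the training loss, so the head itself may depend discontinuously on $\varphi$.

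**Lemma 1.** *For every $\mathcal D$, ERM is $(4\kappa,k)$-regular and the prototype rule is $(8\kappa,m)$-regular.*

### 2.3 VC-dimension and Gaussian Complexity

The VC-dimension of a real-valued class is that of its subgraphs $\{(x,t):t<h(x)\}$. For a vector space of functions, it equals the linear dimension.

As in Guan et al., the complexity assumption is that $\Pi_1\mathcal F$ has VC-dimension at most $v$, with $v\ge1$. Let $p\ge1$ be an integer bounding the dimension of the span of $\varphi(\mathcal X)$ for all $\varphi\in\mathcal D$. One can always take $p\le v$ (Lemma 4).

The Gaussian complexity of $A\subseteq\mathbb R^N$ is $\Gamma(A)=\frac2N\mathbb E\sup_{a\in A}\sum_i\gamma_ia_i$, where the $\gamma_i$ are independent standard Gaussians. We write $\mathcal N(\epsilon,A,d)$ for covering numbers, allowing centres outside $A$. On $\mathbb R^N$ the default distance is $N^{-1/2}\|a-a'\|$.

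## 3 Theoretical Results

**Theorem 1 (Transfer Bound with VC-dimension).** *Let $f$ be $(L,\tau)$-regular, with $L\ge\kappa$ and $\tau\ge k$. Set*
$$Q=\min\Big\{L\ln(2p)\sqrt{\ln\tau\,\ln(\tau p)},\ \sqrt{p\ln\big(\tau p(1+L)\big)}\Big\}.$$
*For every environment and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\varphi\in\mathcal D$ satisfy*
$$R(f_\varphi)\le\hat R(f_\varphi)+\sqrt{\frac{\ln(1/\delta)}{2n}}+CQ\Big(\sqrt{\frac km}+\sqrt{\frac vn}\Big).$$

For ERM, the last term is therefore at most
$$C\kappa\ln^2(kv)\Big(\sqrt{k/m}+\sqrt{v/n}\Big).$$
Up to logarithms, accuracy $\epsilon$ is reached with $\kappa^2k/\epsilon^2$ examples per task and $\kappa^2v/\epsilon^2$ tasks. Expression (1) asks for $\kappa^2k^2v/\epsilon^2$ of each.

The proof reduces the problem to two Gaussian complexities and bounds them by covering numbers.

### 3.1 Gaussian Complexity Transfer Bound for MLMC

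Define
$$\mathcal A_\varphi(S)=\big\{(\ell(W,\varphi;x_i,y_i))_{i\le m}:W\text{ a head}\big\},\qquad\mathcal B=\big\{(\hat\ell_{f_\varphi}(S^l))_{l\le n}:\varphi\in\mathcal D\big\}.$$
The next lemma is the standard decomposition of Maurer (2009). Note that $\varphi$ is fixed inside $\mathcal A_\varphi$.

**Lemma 2.** *For any base-learner, with probability at least $1-\delta$, all $\varphi\in\mathcal D$ satisfy*
$$R(f_\varphi)\le\hat R(f_\varphi)+\sqrt{\frac{\ln(1/\delta)}{2n}}+\sqrt{\frac\pi2}\Big(\mathbb E\,\Gamma(\mathcal A_\varphi(S))+\mathbb E\,\Gamma(\mathcal B)\Big).$$

For prototypes, Gaussian comparison gives a bound free of logarithms.

**Theorem 2 (Transfer Bound for the Prototype Rule).** *For the prototype rule, with probability at least $1-\delta$, all $\varphi\in\mathcal D$ satisfy*
$$R(f_\varphi)\le\hat R(f_\varphi)+\sqrt{\frac{\ln(1/\delta)}{2n}}+C\kappa\Big(\frac k{\sqrt m}+\sqrt{\frac{kv}n}\Big).$$

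This improves the two terms of (1) by factors $\sqrt v$ and $\sqrt k$, for all parameter values.

### 3.2 Covering Number Transfer Bound for MLMC

Covering an embedding coordinate by coordinate costs about $pv$ in entropy. In the distance $d_{\mathbf X}$, about $\epsilon^{-2}\ln\tau$ random scalar outputs suffice, each costing about $v$. For $0<\epsilon\le1$, put
$$H(\epsilon)=\min\{\epsilon^{-2}\ln\tau,\ p\}\,\ln(\tau p/\epsilon).$$

**Theorem 3 (Covering Number of the Embeddings).** *For all $m,n,\mathbf X$ and $\tau\ge2$,*
$$\ln\mathcal N(\epsilon,\mathcal D,d_{\mathbf X})\le Cv\,H(\epsilon).$$

The heads satisfy the same estimate with $k$ in place of $v$.

**Lemma 3.** *For all $\varphi$, $S$ and $\tau\ge k$, we have $\ln\mathcal N(3\kappa\epsilon,\mathcal A_\varphi(S))\le Ck\,H(\epsilon)$.*

Theorem 1 follows from these two estimates, Lemma 2 and Dudley's integral.

### 3.3 Lower Bounds

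Let $\Delta=\sup_{\varphi\in\mathcal D}\big(R(f_\varphi)-\hat R(f_\varphi)\big)$. An *instance* consists of $\mathcal X$, $\mathcal D$ and $\mathcal E$ satisfying the stated dimension bounds.

**Theorem 4 (Sharpness).** *In (a) and (b), let $\kappa\ge5$, let $32\ln k\le p\le v$, put $r=\min\{\kappa^2,p\}$, and let $m,n$ be arbitrary.*

*(a) For some instance, ERM has $\mathbb E\Delta\ge c\min\{1,\sqrt{rk/m}\}$.*

*(b) For some instance, the prototype rule has $\mathbb E\Delta\ge c\min\{1,\sqrt{rv/n}\}$.*

*(c) Let $k=\kappa=2$, $v\ge16$ and $n\ge v^2$. For all sufficiently large $m$, some instance and some $(32,\frac12\log_2v)$-regular base-learner have $\mathbb E\Delta\ge c\sqrt{v\ln v/n}$.*

By (a) and (b), Theorem 1 is optimal up to logarithms over regular base-learners with $L=O(\kappa)$. By (c), its logarithms cannot all be removed. For fixed $k$ and $\kappa^2\le p$, part (b) also matches the last term of Theorem 2 up to a constant.

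The next result explains why we restrict both the base-learner and the heads.

**Proposition 5 (Counterexamples to (1)).** *Let $k=2$ and let $m,n$ be arbitrary.*

*(a) With Euclidean heads, $v=1$ and $\kappa=2$, some instance and base-learner have $\Delta\ge1/2$ surely.*

*(b) With heads bounded in $\ell_1$, features bounded in $\ell_\infty$, $v=\lceil256\ln(2n)\rceil$ and $\kappa=1/2$, ERM has $\Delta\ge7/32$ surely on some instance.*

Both examples satisfy the hypotheses of Guan et al.'s Theorem 1, and in both, (1) tends to zero as $m,n\to\infty$. The gap in their proof is the use of the covering bound for $\Pi_1\mathcal F$ on the vector of all $nm$ training scores. That vector involves a different member of $\Pi_1\mathcal F$ on each task.

### 3.4 From Theory to Implementation

**Inexact Training.** For an arbitrary base-learner with Euclidean heads, Theorem 1 holds with $(L,\tau)=(4\kappa,k)$ after adding the expected optimization error $\mathbb E[\hat\ell_{f_\varphi}(S)-\hat\ell_{\mathrm{ERM}_\varphi}(S)]$ to the right side.

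**Other Losses.** The proof for ERM uses only the range and Lipschitz constant of the loss. The multi-margin loss and the cross-entropy of the scores divided by $\rho$ are both $2/\rho$-Lipschitz, with values in $[0,B]$ for $B=1+\ln k+2\kappa$. Apply the theorem to the loss divided by $B$, which replaces $\kappa$ by $\kappa/B$, and multiply back. ERM for either loss then has complexity term $C\kappa\ln^2(kv)(\sqrt{k/m}+\sqrt{v/n})$, with the confidence term multiplied by $B$.

**Fast Rates.** Let $f^{\mathrm{sq}}$ minimize the empirical mean of $\ell^2$. Let $\mathrm{err}(f^{\mathrm{sq}}_\varphi)$ be its probability of misclassification on a new task.

**Theorem 6.** *Let $\kappa\ge1$, and define $Q$ with $L=2\kappa$ and $\tau=\max\{k,m\}$. With probability at least $1-\delta$, all $\varphi\in\mathcal D$ satisfy*
$$\mathrm{err}(f^{\mathrm{sq}}_\varphi)\le2\hat R(\mathrm{ERM}_\varphi)+CQ^2\Big(\frac{k\ln^3(2m)}m+\frac{v\ln^3(2n)}n\Big)+\frac{C\ln(2/\delta)}n.$$

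## 4 Related Work

Baxter (2000) introduced environments and covering bounds for families of hypothesis classes. Maurer (2009) treated linear feature maps for regression by a Gaussian comparison on Gram matrices, an idea we use in Theorem 2.

We compare the two closest general results on a binary example. Let $\mathcal X=[v]$, let $\mathcal D$ contain all maps into the unit ball of $\mathbb R^p$, and let the inputs be equally frequent. For ERM, our $n$-dependent term is $O(\kappa\ln^{3/2}(2p)\sqrt{v/n})$.

**Gaussian Averages of Representations.** The corresponding term of Maurer, Pontil and Romera-Paredes (2016, Theorem 2) has order $\kappa G/(n\sqrt m)$, where $G$ is the Gaussian average of all feature coordinates on the data. In the example, $G\asymp\sqrt{pvnm}$, which gives $\kappa\sqrt{pv/n}$. Their bound is data dependent and allows nonlinear heads, so ours does not subsume it.

**Lifelong Learning of Kernels.** Pentina and Ben-David (2015) obtain $\tilde O(\sqrt{d_\phi/n})$, where $d_\phi$ is the pseudo-dimension of the kernel family. In the example, $d_\phi\ge\lfloor p/2\rfloor\lfloor v/2\rfloor$: map $\lfloor p/2\rfloor$ points to basis vectors and vary the coordinate signs of the others. Our proof of Lemma 1 follows them in comparing score sets in Hausdorff distance.

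For $p=v$ and constant $\kappa$, both results need order $v^2$ tasks. Theorem 1 needs $O(v\ln^3v)$.

**Random Projections and Multiclass Bounds.** Random projection is a classical tool for margin bounds (Arriaga and Vempala 2006). It also gives dimension-independent bounds for triplet comparisons on a finite set (Alon et al. 2024), since made optimal by Arvanitakis et al. (2026). Theorem 3 concerns arbitrary VC classes and preserves the scores of all heads at once. Writing a kernel as an average of rank-one kernels, as we do for Theorem 2, is the idea behind random features (Rahimi and Recht 2007).

For a fixed embedding, the rate $\kappa\sqrt{k/m}$ is known up to logarithms (Lei et al. 2019). The new part of Theorem 1 is the term in $n$.

**Learning without a Margin.** Aliakbarpour et al. (2024) study linear representations with halfspace heads. Their agnostic guarantees use a number of examples per task that grows linearly in $p$.

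## 5 Conclusion and Future Work

For Euclidean heads and regular base-learners, the VC-dimension of one scalar output controls the number of tasks, and the resulting rate is sharp up to logarithms. Three questions remain. (i) We have not determined the exact logarithmic factors. (ii) The lower bound in $n$ uses prototypes, so ERM alone may admit a better dependence on $\kappa$ in that term. (iii) Our lower bounds concern uniform transfer bounds, and do not settle the excess risk of arbitrary meta-learners.

# Supplementary Material

## A Auxiliary Results

Below, $g$ is a standard Gaussian vector. We use six known results. The first three are in Ledoux and Talagrand (1991).

**(F1) Sudakov–Fernique.** If centred Gaussian processes satisfy $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Z'_s-Z'_t)^2$ for all $s,t$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.

**(F2) Dudley.** A centred Gaussian process on $T$ with canonical distance $d$ satisfies $\mathbb E\sup Z\le C\int_0^\infty\sqrt{\ln\mathcal N(t,T,d)}\,dt$. In particular, $\Gamma(A)\le CN^{-1/2}\int_0^1\sqrt{\ln\mathcal N(t,A)}\,dt$ for $A\subseteq[0,1]^N$.

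**(F3) Dual Sudakov.** For any seminorm $|\cdot|_*$, the Euclidean unit ball $B_2$ satisfies $\ln\mathcal N(\epsilon,B_2,|\cdot|_*)\le C(\mathbb E|g|_*/\epsilon)^2$.

**(F4) VC covering** (van der Vaart and Wellner 1996, Theorem 2.6.7). Let a class be bounded by $M$ and have VC-dimension at most $v$. For every probability measure $P$ and $0<\eta\le M$, its logarithmic covering number in $L_4(P)$ at radius $\eta$ is at most $Cv\ln(2M/\eta)$.

**(F5) Matrix deviation** (Liaw et al. 2017). If $G$ is a standard Gaussian matrix with $q$ rows and $T$ is bounded, then
$$\mathbb E\sup_{z\in T}\big|\|Gz\|-\sqrt q\|z\|\big|\le C\,\mathbb E\sup_{z\in T}|\langle g,z\rangle|.$$

**(F6) Optimistic rates** (Srebro et al. 2010, Theorem 1, applied to the square loss and followed by AM–GM). Let $\mathcal U$ be a $[0,1]$-valued class. Let $\mathcal R_N$ be the supremum over $z_1,\dots,z_N$ of $\mathbb E\sup_u|\frac1N\sum_i\sigma_iu(z_i)|$, with independent uniform signs $\sigma_i$. For the empirical measure $P_N$ of $N$ independent draws from $P$, with probability at least $1-\delta$, all $u\in\mathcal U$ satisfy
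$$Pu^2\le\tfrac43P_Nu^2+C\ln^3(2N)\,\mathcal R_N^2+C\ln(2/\delta)/N.$$

Let $\mathcal G=\{\langle w,\varphi(\cdot)\rangle:\varphi\in\mathcal D,\ w\text{ arbitrary}\}$ be the cone generated by $\Pi_1\mathcal F$. For a probability measure $P$, let $\mathcal G_P=\{h\in\mathcal G:\|h\|_{L_8(P)}\le1\}$.

**Lemma 4.** *The class $\mathcal G$ has VC-dimension at most $v$, and each $\varphi(\mathcal X)$ spans at most $v$ dimensions. For $0<\eta\le1$,*
$$\ln\mathcal N(\eta,\mathcal G_P,L_4(P))\le Cv\ln(2/\eta).$$

*Proof.* Shattering a finite set involves finitely many functions. Multiplying these functions and the thresholds by one small positive number puts the functions in $\Pi_1\mathcal F$. This proves the first claim. The second follows because $\mathcal G$ contains every linear functional of $\varphi$.

Now clip each $h\in\mathcal G_P$ to $[-M,M]$, with $M=2/\eta$. Since $P(h^4\mathbf 1_{|h|>M})\le M^{-4}$, this moves $h$ by at most $\eta/2$ in $L_4(P)$. Clipping preserves the comparison $t<h(x)$ for $t\in[-M,M)$ and makes it independent of $h$ otherwise. So it does not increase the VC-dimension, and (F4) at radius $\eta/2$ finishes the proof. ∎

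**Lemma 5.** *For $\tau\ge2$ and $\varphi\in\mathcal D$, define the seminorm $|w|_*=\sup_{a\in A_\tau}\big(\sum_i|a_i|\langle w,\varphi(x_i)\rangle^2\big)^{1/2}$. Then $\mathbb E|g|_*^2\le C\ln\tau$.*

*Proof.* Each $\xi_i=\langle g,\varphi(x_i)\rangle$ is centred Gaussian with variance at most one. For $a\in A_\tau$ and $t\ge0$,
$$\sum_i|a_i|\xi_i^2\le t+\frac\tau m\sum_i(\xi_i^2-t)_+.$$
Also $\mathbb E(\xi_i^2-t)_+\le\int_t^\infty2e^{-s/2}ds=4e^{-t/2}$. Take $t=2\ln\tau$. ∎

**Lemma 6.** *If $\xi$ is a sum of independent centred variables in $[-1,1]$ and has variance $\sigma^2$, then $\mathbb E|\xi|\ge\frac12\min\{\sigma,\sigma^2\}$. Consequently, the counts $N_j$ of $n$ uniform draws from $D\ge2$ cells satisfy*
$$\mathbb E\sum_j(N_j/n-1/D)_+\ge\tfrac18\min\{1,\sqrt{D/n}\}.$$

*Proof.* Combine $\mathbb E\xi^4\le\sigma^2+3\sigma^4$ with Hölder's inequality $\sigma^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}$. For the second claim, take $\xi=N_j-n/D$, so that $\sigma^2\ge n/(2D)$ and $\mathbb E\xi_+=\frac12\mathbb E|\xi|$. ∎

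**Proof of Lemma 1.** For ERM, let $U_\varphi\subset\mathbb R^{m\times k}$ be the set of score matrices $(\langle w_y,\varphi(x_i)\rangle)_{i,y}$ of all heads. It is compact and convex, with support function
$$a\mapsto b\sum_y\Big\|\sum_ia_{iy}\varphi(x_i)\Big\|.\tag{2}$$
The empirical loss is $2/\rho$-Lipschitz for the norm $\frac1m\sum_i\max_y|u_{iy}|$. The dual unit ball is $\{a:\sum_y|a_{iy}|\le1/m\text{ for all }i\}$. For $a$ in this ball, put $t_y=\|a_{\cdot y}\|_1+1/k$. Then
$$a_{\cdot y}\in t_yA_k,\qquad\sum_yt_y\le2.\tag{3}$$
Hence, with $\tau=k$, the support functions of $U_\varphi$ and $U_\psi$ differ by at most $2b\,d_{\mathbf x}(\varphi,\psi)$ on the dual ball. By convex separation, this bounds their Hausdorff distance. The two minimal losses therefore differ by at most $4\kappa d_{\mathbf x}(\varphi,\psi)$.

For prototypes, take $\tau=m$, so that $(e_i\pm e_j)/2\in A_m$. The identity
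$$\langle z,z'\rangle=\|(z+z')/2\|^2-\|(z-z')/2\|^2$$
shows that the Gram entries of $\varphi$ and $\psi$ differ by at most $4d_{\mathbf x}$. Each score is zero or $b$ times an average of Gram entries. So the losses differ by at most $8\kappa d_{\mathbf x}$. ∎

## B Gaussian Complexity Transfer Bound

**Proof of Lemma 2.** Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. For fixed $\varphi$, symmetrization over the heads within each task gives
$$R(f_\varphi)\le\mathbb E\hat\ell_{f_\varphi}(S)+\sqrt{\pi/2}\;\mathbb E\Gamma(\mathcal A_\varphi(S)).\tag{4}$$
Symmetrization and McDiarmid's inequality for $S^1,\dots,S^n$ give, with probability at least $1-\delta$ and for all $\varphi$,
$$\mathbb E\hat\ell_{f_\varphi}(S)\le\hat R(f_\varphi)+\sqrt{\pi/2}\;\mathbb E\Gamma(\mathcal B)+\sqrt{\ln(1/\delta)/(2n)}.\tag{5}$$
Combine the two inequalities. ∎

**Proof of Theorem 2.** The squared difference of the losses of $W$ and $W'$ at $(x_i,y_i)$ is at most $4\rho^{-2}\sum_y\langle w_y-w'_y,\varphi(x_i)\rangle^2$. By (F1),
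$$\Gamma(\mathcal A_\varphi(S))\le\frac{4\kappa}m\sum_y\mathbb E\Big\|\sum_i\gamma_{iy}\varphi(x_i)\Big\|\le\frac{4\kappa k}{\sqrt m}.$$

To bound $\Gamma(\mathcal B)$, consider a sample containing $k'$ labels, with $m_y$ occurrences of label $y$. Define probability weights $\pi_i=1/(2m)+1/(2k'm_{y_i})$. Let $E_{ij}$ be the difference between the Gram entries of $\varphi$ and $\psi$. By Jensen's inequality, the squared change of any score at $x_i$ is at most $2kb^2\sum_j\pi_jE_{ij}^2$. Since $1/m\le2\pi_i$,
$$|\hat\ell_{f_\varphi}(S)-\hat\ell_{f_\psi}(S)|^2\le16k\kappa^2\sum_{i,j}\pi_i\pi_jE_{ij}^2.$$

Let $P_l=\sum_i\pi^l_i\delta_{x^l_i}$ be the resulting measure for task $l$, and let $P=\frac1n\sum_lP_l$. Set
$$Z(h)=\sum_{l,i,j}\gamma_{lij}\sqrt{\pi^l_i\pi^l_j}\;h(x^l_i)h(x^l_j),\qquad Z^*=\sup_{h\in\mathcal G_P}Z(h)\ge0.$$
With $h_g=\langle g,\varphi(\cdot)\rangle$, we have $\langle\varphi(x),\varphi(x')\rangle=\mathbb E_gh_g(x)h_g(x')$. Thus (F1) gives
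$$\Gamma(\mathcal B)\le\frac{8\kappa\sqrt k}n\,\mathbb E_\gamma\sup_\varphi\mathbb E_gZ(h_g).$$
Because $\mathcal G$ is a cone, every $\varphi$ satisfies
$$\mathbb E_gZ(h_g)\le Z^*\,\mathbb E_g\|h_g\|_{L_8(P)}^2\le105^{1/4}Z^*.$$

The tensor $h\otimes h-h'\otimes h'$ is the symmetrization of $(h-h')\otimes(h+h')$. So for $h,h'\in\mathcal G_P$, Cauchy–Schwarz and Jensen give
$$\mathbb E(Z(h)-Z(h'))^2\le\sum_l\|h-h'\|_{L_2(P_l)}^2\|h+h'\|_{L_2(P_l)}^2\le4n\|h-h'\|_{L_4(P)}^2.$$
By (F2) and Lemma 4, $\mathbb EZ^*\le C\sqrt{nv}$. Hence $\Gamma(\mathcal B)\le C\kappa\sqrt{kv/n}$, and Lemma 2 completes the proof. ∎

## C Covering Number Transfer Bound

**Proof of Theorem 3.** Let $P$ be the empirical measure of the $nm$ inputs, and fix $\varphi\in\mathcal D$.

*Step 1: projection.* Let $G$ be a standard Gaussian matrix with $q$ rows. For one task, put
$$T=\Big\{\sum_ia_i\varphi(x_i):a\in A_\tau\Big\},\qquad Y=\sup_{z\in T}\big|\|Gz\|-\sqrt q\|z\|\big|.$$
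Cauchy–Schwarz gives $\sup_T|\langle g,z\rangle|\le|g|_*$. Hence (F5) and Lemma 5 yield $\mathbb EY\le C\sqrt{\ln\tau}$.

Since $T$ lies in the unit ball, $Y$ is $1$-Lipschitz in $G$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le1$. Averaging over the tasks, with the same $G$ for all of them, we obtain
$$\mathbb E\,d_{\mathbf X}(\varphi,q^{-1/2}G\varphi)^2\le C_1\ln\tau/q$$
for a universal constant $C_1$.

*Step 2: a short description.* Set $q=\min\{p,\lceil8C_1\epsilon^{-2}\ln\tau\rceil\}$. We claim that some $\psi=(h_1,\dots,h_q)$, with every $h_t\in2\mathcal G_P$, satisfies $d_{\mathbf X}(\varphi,\psi)\le\epsilon/2$.

If $q=p$, take the coordinates of $\varphi$ in an orthonormal basis of its span, padded with zeros. Otherwise take $\psi=q^{-1/2}G\varphi$. By Markov's inequality, its distance from $\varphi$ exceeds $\epsilon/2$ with probability at most $1/2$. Its coordinates lie in $\mathcal G$, and
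$$\mathbb E\sum_t\|h_t\|_{L_8(P)}^8\le105.$$
So some coordinate lies outside $2\mathcal G_P$ with probability at most $105/256<1/2$. A suitable $G$ therefore exists.

*Step 3: discretization.* Put $\eta=\epsilon/(2\sqrt{\tau p})$. Fix an $\eta$-cover of $2\mathcal G_P$ in $L_4(P)$, independently of $\varphi$. Replace each $h_t$ by a centre $h'_t$ within distance $\eta$, obtaining $\psi'$. For $a\in A_\tau$,
$$\Big\|\sum_ia_i(\psi-\psi')(x_i)\Big\|^2\le\frac\tau m\sum_i\|(\psi-\psi')(x_i)\|^2.$$
Therefore
$$d_{\mathbf X}(\psi,\psi')^2\le\tau\sum_t\|h_t-h'_t\|_{L_2(P)}^2\le\epsilon^2/4.$$
The possible $\psi'$ form an $\epsilon$-cover of $\mathcal D$. By Lemma 4, the logarithm of their number is at most $Cqv\ln(4/\eta)\le CvH(\epsilon)$. ∎

**Proof of Lemma 3.** We may restrict heads to the span of $\varphi(\mathcal X)$. Given $W,W'$, assign each index $i$ to a label $y(i)$ maximizing $|\langle w_y-w'_y,\varphi(x_i)\rangle|$. Applying (3) to $a_{iy}=\mathbf 1\{y=y(i)\}/m$ gives
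$$\frac1m\sum_i\max_y\langle w_y-w'_y,\varphi(x_i)\rangle^2\le2\max_y|w_y-w'_y|_*^2.$$
So $k$ copies of an $\epsilon$-cover of $(B_2,|\cdot|_*)$, scaled by $b$, give a $2\sqrt2\kappa\epsilon$-cover of $\mathcal A_\varphi(S)$.

By (F3) and Lemma 5, $\ln\mathcal N(\epsilon,B_2,|\cdot|_*)\le C\epsilon^{-2}\ln\tau$. Since $|w|_*\le\|w\|$, the volume bound $p\ln(3/\epsilon)$ also applies. The smaller of the two is at most $CH(\epsilon)$. ∎

## D VC-dimension Transfer Bound

**Proof of Theorem 1.** Doubling the radius in Theorem 3 lets us choose the centres in $\mathcal D$. Regularity and Lemma 3 then give, for $\epsilon\le1$,
$$\ln\mathcal N(3L\epsilon,\mathcal B)\le CvH(\epsilon),\qquad\ln\mathcal N(3L\epsilon,\mathcal A_\varphi(S))\le CkH(\epsilon).$$
Each set also lies in a single ball of radius $3L$. By (F2), for all samples,
$$\Gamma(\mathcal B)\le CI\sqrt{\frac vn},\qquad\Gamma(\mathcal A_\varphi(S))\le CI\sqrt{\frac km},\qquad I=\int_0^{\min\{1,3L\}}\sqrt{H\Big(\frac t{3L}\Big)}\,dt.\tag{6}$$
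Substituting $t=3L\epsilon$ and splitting at $\epsilon=p^{-1/2}$ gives
$$\frac I{3L}\le\int_0^{p^{-1/2}}\sqrt{p\ln(\tau p/\epsilon)}\,d\epsilon+\int_{p^{-1/2}}^1\frac{\sqrt{2\ln\tau\,\ln(\tau p)}}\epsilon\,d\epsilon\le C\ln(2p)\sqrt{\ln\tau\,\ln(\tau p)}.$$
Alternatively,
$$I\le\int_0^1\sqrt{p\ln\big(3\tau p(1+L)/t\big)}\,dt\le C\sqrt{p\ln\big(\tau p(1+L)\big)}.$$
Thus $I\le CQ$, and Lemma 2 proves the theorem. ∎

For the statement on inexact training, apply (4) to $f$ and (5) to ERM, and use $\hat R(\mathrm{ERM}_\varphi)\le\hat R(f_\varphi)$.

**Proof of Theorem 6.** Let
$$u_\varphi(S)=\min_W\Big(\frac1m\sum_i\ell(W,\varphi;x_i,y_i)^2\Big)^{1/2}.$$
The objective is $2/\rho$-Lipschitz in the maximum norm of the score matrix, whose dual ball is $\{a:\sum_y\|a_{\cdot y}\|_1\le1\}$. Since $A_\tau$ is now the whole $\ell_1$ ball, (2) gives $|u_\varphi(S)-u_\psi(S)|\le2\kappa d_{\mathbf x}(\varphi,\psi)$. Hence (6) applies to the class $\{u_\varphi\}$.

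Subtracting one fixed function shows that $\mathcal R_N\le C\sup\Gamma+N^{-1/2}$ for any $[0,1]$-valued class, where the supremum is over samples. Also $Q\ge c$, because $\kappa\ge1$.

Apply (F6) to the losses of all heads, for fixed $\varphi$ and $\mu$, and integrate the tail. Since $\ell^2=1$ at every misclassified point,
$$\mathrm{err}(f^{\mathrm{sq}}_\varphi)\le\tfrac43\,\mathbb Eu_\varphi(S)^2+CQ^2k\ln^3(2m)/m.$$
Now apply (F6) to $\{u_\varphi\}$ on the $n$ tasks. The claim follows from $u_\varphi^2\le\hat\ell_{\mathrm{ERM}_\varphi}$ and $(4/3)^2<2$. ∎

## E Lower Bounds

Vectors $e_0,e_1,\dots$ and $e_*$ below are orthonormal. In parts (a) and (b) of Theorem 4, let $r_0=\min\{\lfloor p/2\rfloor,\lfloor\kappa^2\rfloor\}\ge cr$.

**Proof of Theorem 4(a).** Choose $\lfloor k/2\rfloor$ unit vectors $z_j\in\mathbb R^{\lceil p/2\rceil}$ with pairwise inner products at most $1/2$. Normalized random sign vectors work, since each pair fails with probability at most $e^{-p/16}\le k^{-2}$.

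Use the single embedding $\varphi(j,t)=(z_j,e_t)/\sqrt2$, with $t\in[r_0]$. Its scores have VC-dimension at most $p\le v$. Use a single task, whose input is uniform on these $D=\lfloor k/2\rfloor r_0$ points. The label of $(j,t)$ is $(j,+)$ or $(j,-)$ with equal probability. At most one label has positive margin, so every head has risk at least $1/2$.

For any signs $s_{jt}$, consider the head
$$w_{(j,\pm)}=\frac b{\sqrt2}\Big(z_j,\ \pm\kappa^{-1}\sum_ts_{jt}e_t\Big),$$
with zero weight for an unused label. It gives the label $(j,s_{jt})$ a margin of at least $\min\{\rho,b/4\}=\rho$ at $(j,t)$.

Let $N^\pm_{jt}$ be the label counts in a sample, and choose the signs by majority. Then ERM has empirical loss at most
$$\frac12-\frac1{2m}\sum_{j,t}|N^+_{jt}-N^-_{jt}|.$$
Lemma 6 with $\sigma^2=m/D$ gives $\mathbb E\Delta\ge\frac14\min\{1,\sqrt{D/m}\}$. ∎

**Proof of Theorem 4(b).** Put $d=\lfloor v/2\rfloor$. The inputs are $x_t$ and $x_{it}$, for $i\in[d]$ and $t\in[r_0]$. For $s\in\{0,1\}^{d\times r_0}$, let
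$$z_i=\kappa^{-1}\sum_ts_{it}e_t+\zeta_ie_0,\qquad\varphi_s(x_t)=\frac{e_t}2,\qquad\varphi_s(x_{it})=\frac{e_t-z_i}2,$$
where $\zeta_i\ge0$ makes $\|z_i\|=1$. The feature dimension is at most $r_0+1\le p$. Every scalar score has the form $h(x_t)=\alpha_t$, $h(x_{it})=\alpha_t-\beta_i$. So the VC-dimension is at most $r_0+d\le v$.

The environment is uniform on $D=dr_0$ tasks, where task $(i,t)$ is uniform on $(x_t,1)$ and $(x_{it},2)$.

- If both examples occur in the sample, their margins are $\rho s_{it}/4$ and $(b-\rho s_{it})/4\ge\rho$. Their losses are $1-s_{it}/4$ and $0$.
- If only one occurs, it has loss $0$ and the other has loss $1$.

In either case the risk is at least $\frac12(1-s_{it}/4)$. The empirical loss is at most $1-s_{it}/4$ times the frequency of label 1.

Let $N_{it}$ count the occurrences of task $(i,t)$, and choose $s_{it}=\mathbf 1\{N_{it}/n>1/D\}$. This choice depends only on the task identities, so each label frequency still has conditional mean $1/2$. Hence
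$$\mathbb E\Delta\ge\frac18\,\mathbb E\sum_{i,t}(N_{it}/n-1/D)_+,$$
and Lemma 6 applies. ∎

**Proof of Theorem 4(c).** Put $J=\lfloor\frac14\log_2v\rfloor$ and $d=\lfloor v/(2J)\rfloor$. Block $j\in[J]$ consists of the $D_j=4^jd\le n$ inputs $(j,i,t)$ with $i\in[d]$ and $t\in[4^j]$. For $s\in\{0,1\}^{\mathcal X}$, let
$$z_{ji}=2^{-j}\sum_ts(j,i,t)e_t+\zeta_{ji}e_0,\qquad\varphi_s(j,i,t)=\frac{e_t-z_{ji}}4+\frac{e_*}2,$$
where $\zeta_{ji}\ge0$ makes $\|z_{ji}\|=1$. Scores have the form $\alpha_t-\beta_{ji}$, so their VC-dimension is at most $4^J+Jd\le v$. On block $j$,
$$\|\varphi_s(x)\|^2=(3-2^{-j}s(x))/8.$$

Call block $j$ *seen* if one of its points fills at least $m/(2J)$ sample positions, and let $\hat x_j$ be the first such point. The learner computes $u=\sum_{j\text{ seen}}2^{-j}s(\hat x_j)$ and returns $w_1=bu\,e_*$, $w_2=0$. Its loss is $1-u$ at label 1 and $1$ at label 2.

To check regularity, let $j$ be the first seen block with $s(\hat x_j)\ne s'(\hat x_j)$. If there is none, the losses agree. Otherwise they differ by at most $2^{1-j}$. The uniform weights on the positions of $\hat x_j$ belong to $A_{2J}$, so $d_{\mathbf x}(\varphi_s,\varphi_{s'})\ge2^{-j}/16$. The learner is therefore $(32,2J)$-regular.

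A random task picks one uniform point from each block and is uniform on these $J$ points, all with label 1. As $m\to\infty$, every block is seen with probability tending to one, and this event does not involve $s$. Let $N_x$ count the training tasks that picked $x$. Maximizing over $s$ and using Lemma 6,
$$\lim_{m\to\infty}\mathbb E\Delta=\sum_j2^{-j}\,\mathbb E\sum_{x\in\text{block }j}\Big(\frac{N_x}n-\frac1{D_j}\Big)_+\ge\frac J8\sqrt{\frac dn}\ge c\sqrt{\frac{v\ln v}n}.\qquad∎$$

**Proof of Proposition 5.** In both parts the environment is uniform on $2n$ tasks, and the embeddings $\varphi_T$ are indexed by all $T\subseteq[2n]$. We evaluate the gap at the set $T$ of observed tasks, which has probability at most $1/2$ under $\mathcal E$.

(a) Task $x\in[2n]$ is the point mass at $(x,1)$. Let $\varphi_T(x)=t_Ts_x$, where the numbers $t_T,s_x\in[3/4,1]$ have pairwise distinct products. All scalar scores lie in a one-dimensional space, so $v=1$.

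The base-learner reads $(T,x)$ from the first feature value in its sample. It returns $w_1=b\,\mathbf 1\{x\in T\}$ and $w_2=0$. Since $b=2\rho$, its loss is $0$ on tasks in $T$ and $1$ on all others. Thus $\Delta\ge1/2$.

(b) By Hoeffding's inequality and a union bound, there are $s^1,\dots,s^{2n}\in\{\pm1\}^v$ with $|\langle s^i,s^j\rangle|\le v/8$ for $i\ne j$. Task $j$ has a uniform input $x\in[v]$ and label $s^j(x)$. Let
$$\varphi_T(x)=\big(s^j(x)\mathbf 1\{j\in T\}\big)_{j\le2n},\qquad\|w_\pm\|_1\le1,\qquad\rho=2.$$
The scores are bounded by $1$ and have VC-dimension at most $v$.

For $j\in T$, the head $w_\pm=\pm e_j$ has zero loss, so $\hat R=0$. For $j\notin T$, every head has margins in $[-2,2]$ with mean at most $1/4$. On this interval $\Phi_2(t)\ge1/2-t/4$, so every head has risk at least $7/16$. Thus $\Delta\ge7/32$. ∎
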